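# From Structured Provenance Circuits to Tree Automata on Treelike Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** On instances of bounded treewidth, monadic second-order (MSO) queries have provenance circuits of bounded treewidth, obtained by running a tree automaton along a tree decomposition. This article proves a converse, for arbitrary isomorphism-invariant queries and for circuits chosen freely for each instance. A Boolean query has bounded-treewidth provenance circuits on every bounded-treewidth class if and only if it is definable in counting MSO on every such class. Otherwise, on some such class, it needs circuits of treewidth Ω(log log n) for infinitely many sizes n, and this bound is optimal.

These results follow from a quantitative theorem about *structured* arithmetic circuits, which generalize OBDDs, SDDs and structured d-DNNFs. A query has such circuits of quasipolynomial size on every bounded-treewidth class if and only if it has nonuniform weighted tree automata of quasipolynomial size on every such class. For bounded pathwidth, the same equivalence holds with polynomial size. No complexity assumption is used.

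## 1 Introduction

Courcelle's theorem [13] evaluates an MSO query on instances of bounded treewidth, or *treelike* instances, by translating the query to a tree automaton. Amarilli, Bourhis and Senellart [1] showed that the automaton also yields the *provenance* of the query, namely, the function telling which subinstances satisfy it. Their provenance circuit has bounded treewidth, which makes counting and probability evaluation tractable. They later showed that, in several senses, the restriction on instances is necessary [2].

It remains to understand the restrictions on the query and on the method. Queries beyond MSO have been studied on treelike probabilistic data one family at a time, with both positive and negative results [4]. Does some query beyond counting MSO also have treelike provenance? Can a compiler that ignores the tree decomposition do much better than an automaton? To our knowledge, neither question has been answered.

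The difficulty is that a circuit may group the facts in any way. It can read distant parts of the instance in lockstep, and thus save an exponential factor over any automaton. We show that isomorphism invariance prevents it from doing so on all treelike instances.

We start in Section 3 by measuring circuits through the ranks of their communication matrices. This covers circuits of small treewidth and *structured* circuits, whose products all follow one hierarchy of the facts. Two known rank inequalities let us combine partitions of small rank into new ones.

Our first contribution (Section 4) is a family of treelike graphs in which smaller treelike graphs can be *spread*. This means that they have a random embedding under which all their cliques land in almost the same distribution of places.

Our main result (Section 5) combines these tools. For every query, the rank across small separators is at most a polynomial in the rank achieved by the best structured circuits on larger instances. These instances have larger, but still constant, width. Their size is quasipolynomial for treewidth and polynomial for pathwidth. No constant depends on the query.

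We derive the consequences in Section 6. Provenance has bounded treewidth on all treelike classes exactly for the Boolean queries definable in counting MSO on each of them, and treewidth o(log log n) captures no further query. Weighted automata, chosen nonuniformly for each size, match structured circuits at quasipolynomial size on bounded treewidth, and at polynomial size on bounded pathwidth. Complete proofs are given in the appendix.

## 2 Preliminaries

We fix a finite relational signature σ with arities between 1 and r. An *instance* I is a finite set of facts, and |I| is their number. Its *treewidth* and *pathwidth* are those of its Gaifman graph, which joins elements occurring in a common fact. We treat both measures in parallel and write *width* for either one. Logarithms are in base 2, and *quasipolynomial* means $2^{(\log n)^{O(1)}}$.

A *query* is any function q from instances to ℚ that is invariant under isomorphism. It need not be computable. It is *Boolean* if its values are 0 and 1. Its *provenance* Prov(q,I) maps each subinstance J ⊆ I to q(J). We view it as a function with one Boolean variable per fact.

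A *provenance circuit* of a Boolean query is a Boolean circuit of fan-in at most two that captures this function. As in [1], a tree decomposition of a circuit must put each gate in a common bag with its inputs. *Counting MSO* (CMSO) quantifies over sets of elements and sets of facts, and can test their cardinality modulo a constant.

A *tree encoding* of width k [1] is a full binary tree over a finite alphabet that depends on σ and k. Each label consists of at most k+1 element names and at most one fact over them. A name shared by a node and its parent denotes the same element, and other names denote fresh elements. The encoding is *valid* if it describes no fact twice. For pathwidth, we use *path encodings*, whose internal nodes have one child. Every nonempty instance of width at most k has an encoding with O(|I|) nodes.

A *weighted automaton* with d states computes a vector of $\mathbb Q^d$ at each node, bottom-up. It has a vector for each leaf label, a bilinear map for each internal label (a linear map on paths), and an output linear form. It *computes q* on an encoding if it outputs the value of q on the encoded instance, or 0 if the encoding is invalid.

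## 3 Ranks of Provenance Circuits

Let $f:\{0,1\}^E\to\mathbb Q$ and X ⊆ E. We write $\mathrm{rk}_f(X)$ for the rank of the matrix of f whose rows are the valuations of X and whose columns are those of E∖X. A set and its complement have the same rank, and fixing variables cannot increase ranks.

**Definition 3.1.** A *v-tree* on E is a full binary tree whose leaves are the elements of E. We identify each node with the set of leaves below it. The *structured rank* srk(f) is the minimum, over all v-trees, of the largest rank $\mathrm{rk}_f(X)$ of a node X.

**Definition 3.2.** Consider an arithmetic circuit with rational constants and binary sum and product gates. It is *structured* if there is a v-tree such that, at each product gate, either one operand mentions no variable, or the variables of the two operands lie below two sibling nodes. It *captures* the function that it computes on Boolean inputs.

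OBDDs, SDDs and structured d-DNNFs [24] become structured circuits of linear size when disjunctions are read as sums. The following connection to ranks is standard; see [3, 8, 9].

**Proposition 3.1.** *The following bounds hold.*

1. *If a structured circuit with s gates captures f, then srk(f) ≤ s+1.*
2. *If a Boolean circuit of treewidth t captures f, then* $\mathrm{srk}(f)\le 2^{t+1}$.
3. *If that Boolean circuit also has existentially quantified auxiliary inputs, then* $\mathrm{srk}(f)\le 2^{2^{t+1}}$.

We use two inequalities. The first is due to Cadney, Huber, Linden and Winter [11].

**Lemma 3.1.** *For all X, Y ⊆ E, we have* $\mathrm{rk}_f(X\cap Y)\le \mathrm{rk}_f(X)\,\mathrm{rk}_f(Y)$.

The second is a linear version of Shearer's lemma [12], of the kind used by Gromov [17].

**Lemma 3.2.** *Let Y be a random subset of U ⊆ E that contains each element of U with probability at least δ > 0. If* $\mathrm{rk}_f(Y)\le\rho$ *always holds, then* $\mathrm{rk}_f(U)\le\rho^{1/\delta}$.

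This bound does not depend on |U|, and it allows arbitrary correlations between the elements of Y. We need both properties.

## 4 Spreading Treelike Graphs

An *embedding* of graphs is an injective map that preserves edges.

**Definition 4.1.** A *host* is a graph G with a family of cliques, called *cells*, and a probability distribution μ on the cells. A graph G′ *spreads* in the host *with error ε* if one can jointly choose at random an embedding e: G′ → G and, for each clique Q of G′, a cell cell(Q) ⊇ e(Q), with the following property: for every fixed Q, the law of cell(Q) is within total variation distance ε of μ.

For instance, a path spreads in a much longer path by a random shift. We show that all graphs of bounded width can be spread.

**Theorem 4.1.** *For every k there is k′ such that the following holds for all n ≥ 2. There is a host of width at most k′ in which every graph of width at most k with at most n vertices spreads with error 1/4. For fixed k, the size of the host is polynomial in n in the case of pathwidth, and quasipolynomial in the case of treewidth.*

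The proof is by induction on the width. We cut the graph into layers of smaller width, shift the layers by a random offset, and spread each layer independently. For treewidth, we first balance the decomposition so that there are logarithmically many layers.

## 5 Provenance of General Queries

For a finite set P of elements, let $A\oplus_P B$ be the union of instances A and B after renaming their elements outside P to be disjoint. We compare two measures of a query q.

**Definition 5.1.** We write $\mathrm{Str}_k(n)$ for the maximum of srk(Prov(q,I)) over nonempty instances I of width at most k with at most n facts.

Fix a set P of k+1 elements. We write $\mathrm{Con}_k(n)$ for the rank of the *connection matrix* $(q(A\oplus_P B))_{A,B}$, where A and B range over instances of width at most k with at most n facts.

The second measure governs automata, whereas the first allows the best v-tree for each instance. On a single instance, this freedom can matter a lot.

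**Example 5.1.** Let q state that the instance consists of two disjoint directed paths, that S marks exactly their first elements, and that R marks the same positions on both. Let I be such an instance with R on every element. Reading the two paths in lockstep gives a provenance circuit of constant treewidth. Yet the rank between the two paths is exponential.

Our main theorem shows that the two measures nevertheless agree, up to a polynomial and a change of parameters.

**Theorem 5.1.** *For every σ and k there are k′ and c such that, for every query q and every n ≥ 2,*

$$\mathrm{Str}_k(n)\ \le\ \mathrm{Con}_k(n)\ \le\ c\cdot \mathrm{Str}_{k'}(N)^c,$$

*where* $N=n^c$ *for pathwidth and* $N=2^{c(\log n)^c}$ *for treewidth.*

To prove the second inequality, we take instances K and U that contain the rows and the columns of the connection matrix. We keep K fixed and spread U in a host. A node X of an optimal v-tree then pulls back, along each embedding e, to a set $e^{-1}(X)$ of small rank.

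This set may cut both K and U. However, all embeddings agree on K, so the difference $e^{-1}(X)\setminus e'^{-1}(X)$ lies inside U. It has small rank by Lemma 3.1. Spreading lets us choose X at random so that this difference contains each fact of U with constant probability, and Lemma 3.2 concludes.

## 6 Applications

**Treelike provenance.** We first obtain a converse to [1, Theorem 4.2]. For a Boolean query q, let $t_k(n)$ be the least t such that q has a provenance circuit of treewidth at most t on every instance of width at most k with at most n facts. We do not restrict the size of these circuits or the time needed to find them.

**Theorem 6.1.** *For a Boolean query q, with width meaning treewidth, the following are equivalent.*

1. *For every k, some CMSO sentence agrees with q on all instances of width at most k.*
2. *For every k, the function* $t_k$ *is bounded.*
3. *For every k, we have* $t_k(n)=o(\log\log n)$.

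*The same holds for pathwidth, with o(log n) in item 3. In item 2, one may also allow existentially quantified auxiliary inputs.*

Thus, a query that has treelike provenance circuits at all, on every treelike class, has ones that can be built in linear time by the method of [1].

The proof uses Theorem 5.1 and shows that connection ranks cannot grow arbitrarily slowly. It then applies the theorem of Bojańczyk and Pilipczuk [7]. Both thresholds are optimal.

**Proposition 6.1.** *The query "the instance is a perfect binary tree" violates item 1 for treewidth, and has* $t_k(n)=O(\log\log n)$ *for all k. The query "the unary relations R and S have the same cardinality" violates item 1 for pathwidth, and has* $t_k(n)=O(\log n)$ *for all k.*

**Dependence on the query.** The circuits of [1] can have very large treewidth as a function of the query. Since our constants do not depend on q, we get a lower bound for each individual query, valid for any method of construction.

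**Corollary 6.1.** *For every σ and k there are k′ and c with the following property. If a Boolean query has provenance circuits of treewidth at most t on all instances of treewidth at most k′, then one weighted automaton with at most* $2^{c(t+1)}$ *states computes it on all tree encodings of width k.*

**Knowledge compilation.** We next characterize the queries with small structured circuits. The probability of a query on a tuple-independent instance is obtained by evaluating such a circuit on the fact probabilities.

**Theorem 6.2.** *For any query q, with width meaning treewidth, the following are equivalent.*

1. *For every k, Prov(q,I) has structured circuits of size quasipolynomial in |I| on the instances I of width at most k.*
2. *For every k, the function* $\mathrm{Con}_k$ *is at most quasipolynomial.*
3. *For every k, there are weighted automata* $A_n$*, with quasipolynomially many states in n, such that* $A_n$ *computes q on all encodings of width k with at most n nodes.*

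*The same holds for pathwidth, with "polynomial" in place of "quasipolynomial".*

Weighted automata cannot be replaced here by deterministic ones. Consider the query "the unary relation R is nonempty and some element has out-degree |R|". It has polynomial-size OBDDs on bounded pathwidth: first count R, then follow the decomposition while storing the out-degrees of the current bag. But a deterministic automaton may see the edges first. It must then distinguish all sets of degrees in {1,…,m}, which star forests of size O(m²) can realize.

**Lower bounds.** Theorem 5.1 reduces lower bounds against all v-trees to a rank computation for one convenient separator. We illustrate this on a version of the exact walk length problem of [4].

**Example 6.1.** Let q ask for a walk of length exactly |R| from an S-element to a T-element, and fix p ∈ P. For X ⊆ {1,…,m}, let $A_X$ have a path of length i from an S-element to p for each i ∈ X. For Y ⊆ {1,…,m}, let $B_Y$ have a path of length m+1−j from p to a T-element for each j ∈ Y, and m+1 isolated R-facts. All paths are disjoint except at p.

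Then $A_X\oplus_P B_Y$ satisfies q exactly when X meets Y, and this matrix has rank $2^m-1$. These instances have pathwidth at most 2 and O(m²) facts. Hence, on some class of bounded pathwidth, q needs structured circuits of size $2^{n^{\Omega(1)}}$.

## 7 Related Work

**Bounded treewidth.** Bojańczyk and Pilipczuk [7] proved that recognizable properties of bounded treewidth are CMSO-definable. Their hypothesis concerns the separators of the instance, and our work is to derive it from circuits that need not respect these separators. Connection matrices come from [15], and have finite rank for MSO-definable parameters [16]. The link between ranks and weighted tree automata is classical [10]. Our growth argument adapts Karp's bound on automata for truncations of nonregular languages [19].

**Provenance and knowledge compilation.** Circuit treewidth of provenance was studied for unions of conjunctive queries on unrestricted instances [9, 18]. The lower bounds of [2, 3] for queries concern specific query classes on instances of large treewidth. Lower bounds for unstructured tropical circuits are known for specific graph problems [20, 21]. Our results require structured circuits or small circuit treewidth, but apply to every query.

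**Communication complexity.** Using shifts to defeat the best partition of the inputs is an idea from VLSI theory [26]. General reductions from a fixed partition to the best partition [23], or to the best v-tree [25], modify the function by adding variables that select a rearrangement. Here the query cannot be modified, and the instance must remain treelike. The rank inequalities compensate for the resulting lack of control over each partition.

## 8 Conclusion

We have shown that treelike provenance on all treelike classes characterizes CMSO-definability on these classes. We have also shown that weighted automata match structured circuits at quasipolynomial size for treewidth, and at polynomial size for pathwidth. We do not know whether Theorem 6.2 holds with polynomial bounds for treewidth. Nor do we know whether small unstructured d-DNNFs force small connection ranks: our proof needs a single v-tree for the whole circuit.

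## A Proofs for Section 3 (Ranks of Provenance Circuits)

### A.1 Proof of Proposition 3.1

For item 1, let X be a node of the v-tree. Let V be the span of the constant 1 and of the functions computed by gates whose variables all lie in X. Then dim V ≤ s+1.

We show by induction that every gate computes a sum of products gg′, where g ∈ V and g′ does not depend on X. This is clear for inputs and sums. At a product gate, either all variables lie in X, or one operand has no variable in X. The claim follows in both cases, so $\mathrm{rk}_f(X)\le s+1$.

For items 2 and 3, take a binary tree decomposition of the circuit with a dedicated leaf bag {x} for each x ∈ E. Keeping only these leaves gives a v-tree. An accepting computation is a valuation of the gates satisfying three kinds of constraints:

- each x ∈ E has its given value;
- each non-input gate agrees with its inputs;
- the output is 1.

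Assign the first kind to the dedicated leaves, and the others to any bag containing their gates.

Fix a bag β, and let X be the set of variables whose leaf is in the subtree of β. The constraints in this subtree share only gates of β with the other constraints. So, for valuations a of X and b of E∖X, the number of accepting computations has the form

$$\sum_{z\in\{0,1\}^\beta} g_z(a)\,g'_z(b),\qquad g_z,g'_z\ge0.$$

Without auxiliary inputs this number is f(a,b), which gives item 2. With them, the row of a is determined by the set $\{z: g_z(a)>0\}$, which gives item 3. ∎

### A.2 Proof of Lemma 3.1

View f as a tensor $T\in V_1\otimes V_2\otimes V_3\otimes V_4$, where the factors correspond to X∩Y, X∖Y, Y∖X and the remaining variables. The *support* of a tensor on some factors is the span of its contractions with linear forms on the other factors. Write $d_1,d_{12},\dots$ for the dimensions of these supports. We prove $d_1(T)\le d_{12}(T)\,d_{13}(T)$ for all tensors, by induction on $d_1(T)$.

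The case T = 0 is trivial. Otherwise, contract the fourth factor to get a nonzero $S\in V_1\otimes V_2\otimes V_3$. Put $x=d_{12}(S)=d_3(S)$ and $y=d_{13}(S)=d_2(S)$. The support W of S on $V_1$ satisfies $0<\dim W=d_{23}(S)\le xy$.

Let T′ be the image of T under $V_1\to V_1/W$. As W lies in the support of T, we have $d_1(T')=d_1(T)-\dim W$. The support of S on $V_1\otimes V_2$ lies in that of T and is mapped to zero. Hence $d_{12}(T')\le d_{12}(T)-x$, and likewise $d_{13}(T')\le d_{13}(T)-y$. By induction,

$$d_1(T)\le xy+(d_{12}(T)-x)(d_{13}(T)-y)\le d_{12}(T)\,d_{13}(T).\qquad∎$$

### A.3 Proof of Lemma 3.2

We may assume f ≠ 0. For Y ⊆ U, let $W_Y$ be the span of the functions of Y obtained from f by fixing all other variables. Its dimension is $\mathrm{rk}_f(Y)$.

Order U, and order valuations lexicographically. The *leader* of a nonzero function is the least valuation on which it is nonzero. By Gaussian elimination, the set $L_Y$ of leaders of members of $W_Y$ has exactly $\dim W_Y$ elements.

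Let a be the leader of $g\in W_U$. Fixing U∖Y in g according to a gives a member of $W_Y$ whose leader is $a|_Y$. So $L_U$ projects into $L_Y$.

Now let a be uniform in $L_U$, and let H denote entropy. By the chain rule, and because conditioning does not increase entropy, every possible Y satisfies

$$\log\rho\ \ge\ H(a|_Y)\ \ge\ \sum_{x\in Y}H(a_x\mid a_{<x}).$$

Averaging over Y gives $\log\rho\ge\delta H(a)=\delta\log \mathrm{rk}_f(U)$. ∎

## B Proofs for Section 4 (Spreading Treelike Graphs)

We prove Theorem 4.1. To *join* two vertex sets is to add all edges between them. The empty clique always receives a cell drawn from μ.

### B.1 Pathwidth

Put b = k+1 and L = (4b+1)n.

**The host.** Let $Z_0$ be the empty graph with one empty cell. For p ≥ 1, the graph $Z_p$ consists of disjoint p-cliques $D_1,\dots,D_{L+1}$ and copies $Z^1,\dots,Z^L$ of $Z_{p-1}$. We join $D_i$ to $D_{i+1}$, and $Z^i$ to both.

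The cells are the sets $D_i\cup D_{i+1}\cup C$, where C is a cell of $Z^i$. The law $\mu_p$ chooses i uniformly in {1,…,L−n} and C according to $\mu_{p-1}$. Listing the cells in order gives a path decomposition with bags of size p(p+1). For fixed p, there are $O(L^p)$ vertices.

We claim that every graph having a path decomposition with at most n bags, each of size at most p, spreads in $Z_p$ with error p/(4b). The case p = b proves the theorem, and the case p = 0 is trivial.

**The layers.** Discard empty bags. From left to right, cut the decomposition into maximal runs $R_1,\dots,R_s$ such that the bags of each run have a common vertex. Let $B_i$ be the first bag of $R_i$, and let $B_{s+1}=\emptyset$.

The sets $B_i$ are pairwise disjoint. Indeed, a vertex of $B_i$ lying in a later $B_{i'}$ would lie in all bags of $R_i$ and in $B_{i+1}$, contradicting maximality.

Let $G_i$ be induced by the vertices outside $B_i$ that occur only in $R_i$. Every bag of $R_i$ lies in $B_i\cup B_{i+1}\cup G_i$. The common vertex of the run belongs to $B_i$, so $G_i$ has a path decomposition with bags of size at most p−1.

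**The embedding.** Choose j uniformly in {1,…,L−n}. Map $B_i$ injectively into $D_{j+i-1}$, and spread $G_i$ in $Z^{j+i-1}$, independently of j.

A nonempty clique Q lies in a bag of some run $R_i$, which we fix. Give it the cell $D_{j+i-1}\cup D_{j+i}\cup\mathrm{cell}(Q\cap G_i)$. Shifting j by i−1 changes its law by at most n/(L−n) = 1/(4b). Adding the inductive error proves the claim. ∎

### B.2 Treewidth

**Balancing.** By [5], a graph of treewidth at most k with at most n vertices has a tree decomposition of width at most 3k+2 and depth at most d, for some d = O(log n). Add one new vertex to all bags and turn the bags into cliques. This gives a connected chordal supergraph with at most M = n+1 vertices and clique number at most ω = 3k+4.

Every connected induced subgraph has diameter at most h = 2d+1. Indeed, take two of its vertices and the path between two bags containing them. By connectivity, any two consecutive bags of this path share a vertex of the subgraph, and these vertices form a walk.

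Call a graph *p-good* if it is connected and chordal, has at most M vertices and clique number at most p, and all its connected induced subgraphs have diameter at most h. It suffices to spread the ω-good graphs.

**The layers.** We use the breadth-first layering of chordal graphs [14, 22]. In a p-good graph with p ≥ 2, fix a vertex. Layer i consists of the vertices at distance i from it, and a *part* is a connected component of a layer.

For a part in layer i ≥ 1, its neighbors in layer i−1 form a clique, its *parent clique*. Otherwise, take two nonadjacent such neighbors. A shortest path between them through the part, together with a shortest path through the earlier layers, would form an induced cycle of length at least four. Thus the parts form a tree of depth at most h.

Two adjacent vertices of a part have nested neighborhoods in the parent clique, as there is no induced 4-cycle. These neighborhoods are nonempty, so each clique of the part has a common neighbor in the parent clique. Hence every part is (p−1)-good.

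**The host.** Put $L=h+4(h+1)^\omega$. The host $T_1$ has one vertex, which forms its only cell. For p ≥ 2, the host $T_p$ is a tree of copies of $T_{p-1}$, at depths 0 to L. Each cell C of each copy at depth less than L has M child copies, numbered 1 to M and each joined to C.

The cells of $T_p$ are the sets C ∪ C′, where C′ is a cell of a non-root copy and C is the cell to which that copy is attached.

A *descent step* from a copy chooses a cell according to $\mu_{p-1}$, and then one of its M child copies uniformly. The law $\mu_p$ chooses j uniformly in {1,…,L−h}, makes j descent steps from the root, and chooses C′ according to $\mu_{p-1}$.

Cells have $2^{p-1}$ vertices. By induction, $T_p$ has a tree decomposition with bags of at most that size: add the attachment cell to all bags of each copy, and link them to a bag of the parent copy containing that cell.

If $s_p$ is the larger of the numbers of vertices and of cells of $T_p$, then $s_p\le(2Ms_{p-1})^{L+1}$. As ω is constant and L is polylogarithmic, $s_\omega$ is quasipolynomial.

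**The embedding.** A 1-good graph is a single vertex, and spreads with error $\varepsilon_1=0$. For a p-good graph, choose j as above and place the root part in the copy reached by j descent steps. Once a part is placed, do the following with fresh randomness:

1. Spread the part in its copy, by induction.
2. Number its child parts by a uniformly random injection into {1,…,M}.
3. Place each child part, with parent clique Q, in the child copy of cell(Q) that has its number.

Distinct parts receive distinct copies. Every edge lies within a part or links a part to its parent clique, so we obtain an embedding.

Consider a nonempty clique Q. Let Π be the deepest part that it meets, at depth i ≤ h. Then Q∖Π lies in the parent clique of Π. We give Q the cell C ∪ cell(Q∩Π), where C is the attachment cell of the copy of Π.

This cell is determined by the j initial descent steps, by i uniform child numbers, and by i+1 cell choices. These are all independent, and each cell choice has a law within $\varepsilon_{p-1}$ of $\mu_{p-1}$. Replacing the cell choices by exact samples gives the law $\mu_p$ with j shifted by i. Therefore

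$$\varepsilon_p\le(h+1)\,\varepsilon_{p-1}+\frac{h}{L-h},\qquad\text{so}\qquad \varepsilon_p\le\frac{(h+1)^{p-1}-1}{L-h}.$$

In particular $\varepsilon_\omega\le1/4$. ∎

## C Proofs for Section 5 (Provenance of General Queries)

We prove Theorem 5.1.

**The first inequality.** An encoding of I defines a v-tree: at each node, first combine the facts of its subtrees, then add its own fact. Each node of this v-tree shares at most k+1 elements with the remaining facts. So its matrix is, up to repeated rows and columns, a submatrix of the connection matrix.

**Universal instances.** For a graph G disjoint from P, let Inst(G) consist of all facts whose elements outside P form a nonempty clique of G. If G has bounded width, then it has linearly many cliques, so Inst(G) has size linear in G. An embedding of graphs, extended by the identity on P, embeds the corresponding instances.

Let $G_0$ be the host of Theorem 4.1 for width k and rn vertices, and put U = Inst($G_0$). Let K be a second copy of U, disjoint from it outside P, together with all facts over P. Every instance of width at most k with at most n facts is isomorphic over P to a subinstance of K. If it has no fact over P alone, it is also isomorphic over P to a subinstance of U.

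Let f = Prov(q, K∪U). Group the columns B of the connection matrix according to their facts over P. There are constantly many groups. Within a group, we can move these facts to the row instance without changing the union. Hence

$$\mathrm{Con}_k(n)\le c_0\cdot \mathrm{rk}_f(U),\tag{1}$$

where $c_0$ depends only on σ and k.

**The larger instance.** Apply Theorem 4.1 again, to get a host in which $G_0$ spreads with error 1/4. Let G consist of four disjoint copies of this host, where both μ and the random embedding first choose a copy uniformly. Put I = K ∪ Inst(G).

Deleting P from the Gaifman graph of I leaves a subgraph of the disjoint union of $G_0$ and G. So I has width at most a constant k′. Polynomials and quasipolynomials are each closed under composition, so |I| ≤ N for a suitable c.

Fix a v-tree on I whose nodes all have rank at most $\rho=\mathrm{Str}_{k'}(N)$ for Prov(q,I). Every embedding $e:G_0\to G$, extended by the identity on K, embeds K∪U in I. Since q is isomorphism-invariant, f is the restriction of Prov(q,I) obtained by deleting the facts outside the image. So every node X of the v-tree satisfies

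$$\mathrm{rk}_f(e^{-1}(X))\le\rho.\tag{2}$$

**Choosing nodes.** For a fact F of Inst(G), let ν(F) be the probability that a cell drawn from μ contains all elements of F outside P. Set ν(F) = 0 on K, and extend ν additively to sets of facts.

Because there are four copies, ν(F) ≤ 1/4. Because cells have bounded size, ν(I) is at most a constant γ.

Let F ∈ U, and let Q be its clique. If e(F) belongs to a set X ⊆ I, then cell(Q) contains all elements outside P of some fact of X∖K. Spreading and the union bound give

$$\Pr[e(F)\in X]\le\nu(X)+1/4.\tag{3}$$

Process the v-tree bottom-up. The *residue* of a node is the set of its leaves that are not below a marked proper descendant. Mark a node if its residue has weight greater than 1/4, and mark the root in any case. Each child contributes at most 1/4 to the residue of its parent, so every residue has weight at most 1/2.

Let $X_1,\dots,X_m$ be the marked nodes. Their residues partition I, so m ≤ 4γ+1. If two facts lie in different residues, then some $X_j$ contains exactly one of them.

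**Combining the partitions.** Draw two independent random embeddings e and e′, and an independent uniform j in {1,…,m}. Put

$$Y=e^{-1}(X_j)\setminus e'^{-1}(X_j).$$

The two embeddings agree on K, so Y ⊆ U. By (2), invariance of rank under complement, and Lemma 3.1, we have $\mathrm{rk}_f(Y)\le\rho^2$.

Fix F ∈ U. By (3), the fact e′(F) lies in any given residue with probability at most 3/4. So, with probability at least 1/4, some marked node contains exactly one of e(F) and e′(F). By symmetry between e and e′, we get Pr[F ∈ Y] ≥ 1/(8m).

Lemma 3.2 now gives $\mathrm{rk}_f(U)\le\rho^{16m}$. With (1), this proves the theorem. ∎

## D Proofs for Section 6 (Applications)

### D.1 From ranks to automata

Fix k. For an encoding T, let g(T) be the value of q on the encoded instance, or 0 if T is invalid. A *context* C is an encoding with one subtree replaced by a hole, which does not count as a node. Let h(n) be the rank of the matrix $(g(C[T]))_{T,C}$, where T and C each have at most n nodes.

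We have

$$h(n)\le c_1\cdot\mathrm{Con}_k(n),\tag{4}$$

where $c_1$ depends only on σ and k. Indeed, group the rows by the names at the root of T and by the facts of T over the corresponding elements. Group the columns likewise, using the parent of the hole. This gives constantly many blocks. In each block, the shared elements are fixed, and so is the presence of a fact described on both sides. So each block is zero or is, up to zero and repeated rows and columns, a submatrix of the connection matrix.

**Lemma D.1.** *Suppose that* $\mathrm{Con}_k(n)$ *is o(log n) for treewidth, or o(n) for pathwidth. Then, for some m, a weighted automaton with h(m) states computes q on all encodings of width k.*

*Proof.* Consider treewidth first. By (4), h(n) = o(log n). So there are arbitrarily large m with h(m) = h(2m+1). Choose one such that h(n) < ½ log n for all n ≥ m, and put d = h(m).

Let V be the row space of the matrix for size 2m+1. Since the two ranks are equal, V has a basis formed of the rows of trees $T_1,\dots,T_d$ of size at most m. For the same reason, a member of V is determined by its values on contexts of size at most m.

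Define an automaton on V. A leaf receives its own row. An internal label a maps the rows of $T_i$ and $T_j$ to the row of $a(T_i,T_j)$. The output is the value on the empty context.

By induction, this automaton computes the row of every tree of size at most m. Indeed, let the tree be a(T′,T″), where the rows of T′ and T″ have coordinates $(\alpha_i)$ and $(\beta_j)$. If C has size at most m, then $C[a(\cdot,T'')]$ and $C[a(T_i,\cdot)]$ have size at most 2m+1. Therefore

$$g(C[a(T',T'')])=\sum_{i,j}\alpha_i\beta_j\,g(C[a(T_i,T_j)]),$$

and these values determine the row.

Let Δ be the difference between g and the function computed by the automaton. Suppose that Δ ≠ 0, and take a smallest T with Δ(T) ≠ 0. It has ℓ > m nodes, and hence a branch with at least log ℓ nodes.

Cutting T at each node of this branch gives a subtree and a context. The corresponding submatrix of Δ is triangular with nonzero diagonal, because plugging a lower subtree into a higher hole gives a smaller tree. Its rank is thus at least log ℓ. But it is at most h(ℓ)+d < log ℓ, a contradiction.

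For pathwidth, use the same argument with m+1 in place of 2m+1, and with n and ℓ in place of their logarithms. ∎

**Proof of Corollary 6.1.** Proposition 3.1 and Theorem 5.1 bound $\mathrm{Con}_k$ by $2^{O(t+1)}$. Apply Lemma D.1 and (4). ∎

### D.2 Proof of Theorem 6.1

We use the following known result. *An isomorphism-closed class 𝓛 of instances of bounded treewidth is CMSO-definable if and only if, for every finite P, the Boolean matrix recording whether* $A\oplus_P B\in\mathcal L$ *has finitely many distinct rows.* The forward direction is from [13]. The converse is [7, Theorem 2.10] for graphs and [6, Corollary 6.37] for labeled hypergraphs. Instances are viewed as hypergraphs with one label per relation and pattern of repeated arguments.

Item 1 implies item 2 by the construction of [1, Theorem 4.2]. It applies to any query tested by a finite tree automaton, and hence to CMSO [13]. The sentence and q have the same provenance, because subinstances do not have larger width. Item 2 trivially implies item 3.

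Assume item 3. By Proposition 3.1 and Theorem 5.1, each $\mathrm{Con}_k(n)$ is at most $(\log n)^{o(1)}$ for treewidth, and at most $n^{o(1)}$ for pathwidth. Lemma D.1 gives a finite weighted automaton for every k.

If this automaton has d states, then all nodes of the v-tree of an encoding have rank at most max(2,d²). So every $\mathrm{Str}_k$ is bounded. The variant of item 2 with auxiliary inputs implies this directly, by Proposition 3.1. In either case, every $\mathrm{Con}_k$ is bounded by Theorem 5.1.

Fix k, and let 𝓛 be the class of instances of width at most k that satisfy q. Fix a finite P. As $\mathrm{Con}_{\max(k,|P|)}$ is bounded, the matrix $(q(A\oplus_P B))$ on instances of width at most k has finite rank. Being Boolean, it has finitely many distinct rows.

The class of all instances of width at most k is MSO-definable through its finitely many excluded minors. So its matrix also has finitely many distinct rows. The matrix of 𝓛 is the entrywise product of these two, padded with zeros. Hence 𝓛 is CMSO-definable, which is item 1. ∎

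### D.3 Proof of Proposition 6.1

An instance J ⊆ I is a perfect binary tree, directed away from its root, exactly when two conditions hold:

- It is a full binary tree, which is an MSO condition.
- Its elements can be given integer heights between 0 and log(|I|+1), decreasing by one along each edge and equal to 0 on elements with no outgoing edge.

Process an encoding of I bottom-up. At each node, store the state of a deterministic automaton for the first condition, and store which current elements have an outgoing edge so far. Store also the set of height assignments to the current elements that extend to the constraints seen so far. Height 0 is imposed when an element is forgotten without an outgoing edge, and all elements are forgotten after the root.

Systems of integer difference constraints are closed under projection. So the stored set is described by constantly many bounds, each of magnitude O(log |I|), on heights and their differences. The whole summary has b = O(log log |I|) bits. It is a function of the summaries of the children and of the presence of the current fact.

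Any function with O(b) input and output bits has a circuit with a tree decomposition of width O(b) that keeps these bits in all bags: evaluate disjunctive normal forms term by term. Combining these circuits along the encoding gives $t_k(n)=O(\log\log n)$. For the second query, a binary counter gives $t_k(n)=O(\log n)$.

Both connection matrices contain arbitrarily large identity matrices. For the first query, take an edge from a fixed p ∈ P to the root of a perfect tree of height i, for each i. For the second, take i facts of R against j facts of S. So $\mathrm{Con}_1$ is unbounded, and item 1 fails by Section D.2. ∎

### D.4 Proof of Theorem 6.2

Item 1 implies item 2 by Proposition 3.1 and Theorem 5.1.

Assume item 2, and fix k and n. For s ≤ n, let $V_s$ be spanned by the functions C ↦ g(C[T]), where T has exactly s nodes and C ranges over contexts with at most n−s nodes. Then $\dim V_s\le h(n)$.

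When s+s′+1 ≤ n, each internal label a induces a bilinear map $V_s\times V_{s'}\to V_{s+s'+1}$. This map is well defined. Indeed, if C has at most n−s−s′−1 nodes and T′ has s′ nodes, then $C[a(\cdot,T')]$ has at most n−s nodes. So linear relations in the first argument are preserved, and symmetrically in the second.

Set the other transitions to zero, give each leaf its row, and output the value on the empty context. This defines an automaton on $\bigoplus_s V_s$ that is correct up to size n and has at most n·h(n) states. Paths are handled in the same way, with linear maps. By (4), item 3 follows.

Assume item 3. We follow [1, Proposition 3.1], with weights. Take an encoding of I of linear size, and an automaton with d states that is correct for that size. Create d gates for the vector of each node.

At a node with fact F and child vectors u and v, first compute the products $u_iv_j$. From them, compute the vectors $z^+$ and $z^-$ given by the transitions for the label with and without F. The vector of the node is

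$$x_F\,z^+ +(1-x_F)\,z^-.$$

Leaves, unary nodes and nodes without a fact are simpler cases of this construction. Erasing facts from the encoding gives an encoding of the corresponding subinstance, so the circuit captures Prov(q,I). It is structured by the v-tree of the encoding and has size O(d³|I|). This proves item 1. ∎
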